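\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{LEM}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Uniform Erlang approximations for the level of Markovian fluid models without boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the number of stages in the Erlangization method can be chosen from the number $m\ge2$ of phases alone. Let $X(\theta)$ be the level of a Markovian fluid model without boundary, and let $T$ be an independent Erlang variable with $L$ stages and mean $\theta$. The usual approximation $X(T)$ offers no such guarantee. We prove that $\theta X(T)/T$, whose distribution function follows from known recursions, is within $O(m^2\log^2m/L)$ of $X(\theta)$ in total variation, for all generators, rates, initial distributions and horizons. In the worst case the error is at least of order $\min(1,m^2/L)$. If the phase process is irreducible, reversible and started in equilibrium, the error is $O(\log^2m/L)$.
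\end{abstract}

\begin{description}
\item[Keywords:] Markov modulated fluid, Erlangization, Uniform error bound, Total variation, Sector condition
\end{description}

\section{Introduction}

A Markovian fluid model has two components. The \emph{phase} $\varphi(t)$ is a Markov chain on $\cS=\{1,\dots,m\}$ with generator $A$, and the \emph{level} moves at rate $c_i$ as long as the phase is $i$. The stationary theory of these models is classical, see Rogers \cite{rogers}. The distribution of the level at a finite time $\theta$ is harder to obtain. We study it when there is no boundary, so that
\[
X(t)=\int_0^t c_{\varphi(v)}\,\dd v .
\]

Nabli and Sericola \cite{ns} give an exact series, based on uniformization, in which the number of terms needed grows with $\theta\max_i|A_{ii}|$. The Erlangization method proceeds differently: it observes the process at an independent Erlang time $T$ with $L$ stages and mean $\theta$. Asmussen et al.\ \cite{aau} use it for ruin probabilities, find an error of order $1/L$, and reduce this error by extrapolation. Ramaswami et al.\ \cite{rws} apply it to the return probabilities of fluid models, and Dendievel and Latouche \cite{dl} deduce the distribution of $X(T)$ by linear recursions. Among phase-type horizons of order $L$, the Erlang has the least variance (Aldous and Shepp \cite{as}). More recent work seeks better horizons outside that class, see Battagliola and Peralta \cite{bp}.

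In the error analyses known to us, the model and the horizon are fixed, and the constant in front of $1/L$ involves derivatives of the distribution being computed. This leaves a natural question: \emph{can one choose $L$ knowing only the number of phases?}

For $X(T)$ the answer is no. It becomes yes if we use $\theta X(T)/T$ instead, that is, if we compare $X(T)$ with the ray through $(\theta,x)$ rather than with the horizontal line at height $x$. The distribution function of this variable requires only the probabilities of being above or below the initial level, which are an intermediate step in \cite{dl}. For every $m\ge2$ and $L\ge1$ we prove that
\begin{equation}\label{main}
\kappa_1\min\Big(1,\frac{m^2}{L}\Big)\le
\sup\, d_{\mathrm{TV}}\Big(X(\theta),\frac{\theta}{T}X(T)\Big)
\le\kappa_2\,\frac{m^2\log^2m}{L}.
\end{equation}
Here $\kappa_1$ and $\kappa_2$ are positive absolute constants, and the supremum is over all generators of order $m$, all rates, all initial distributions and all $\theta>0$. The upper bound covers stiff models, long horizons and the atoms of $X(\theta)$. Richardson extrapolation is uniform in the same sense, to every order. The factor $m^2$ is due to long cycles, and it disappears for irreducible reversible chains started in equilibrium.

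Bounds that depend only on the number of states are known for the phase process by itself. Examples are the eigenvalue sector of Dmitriev and Dynkin \cite{dd}, the steepest increase theorem of Yao \cite{yao}, and the hitting time estimates of Norris et al.\ \cite{npz}. It is also known that Erlangization, viewed as the implicit Euler scheme, has a uniform $O(1/L)$ error for bounded analytic semigroups \cite{clpt}. These results do not apply to the level, whose semigroup is a transport semigroup and is not analytic. We show that analyticity is recovered along rays. Looking at $X(t)/t$ is familiar from \cite{ns}. We also borrow two tools: the derivation of a sector condition from a cycle decomposition (see Komorowski et al.\ \cite{klo}), and the bound on a rational function by its Hankel operator (see Glover \cite{glover}).

Section \ref{S2} fixes the notation and Section \ref{S3} describes the approximation. Section \ref{S4} shows that the law of $X(t)/t$ varies slowly with $\log t$, at a pace controlled by $m$. The error bounds follow in Section \ref{S5}, and Section \ref{S6} works out an example.

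\section{Fluid models}\label{S2}

Throughout, $m\ge2$, the generator $A$ and the initial distribution $\alpha$ are arbitrary, and the rates are any real numbers. We write $C=\operatorname{diag}(c_1,\dots,c_m)$. Constants implied by $O(\cdot)$ are absolute, and those implied by $O_j(\cdot)$ depend on $j$ only.

Fix $B\subset\cS$, with indicator vector $\one_B$, and define for Borel sets $E$
\[
\nu_t(E)=\PP[X(t)/t\in E,\ \varphi(t)\in B].
\]
The norm of a finite signed measure is $\|\Delta\|=\sup_E|\Delta(E)|$.

The measure $\nu_t$ does not change if $(A,t)$ is replaced by $(tA,1)$. The law of the phase path on $[0,1]$ depends continuously on the generator in total variation, so $t\mapsto\nu_t$ is continuous in norm. The support of $\nu_t$ is bounded, and its only possible atoms are the rates. Indeed, given a sequence of visited phases with at least two different rates, $X(t)$ is a nonconstant affine function of the jump times, which have a joint density.

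We call a set \emph{elementary of order $n$} if it is a union of at most $n$ bounded intervals $[a,b)$ whose endpoints are not rates. For a measure with bounded support, the supremum in $\|\Delta\|$ may be restricted to elementary sets, of unrestricted order.

For a real number $u$ which is not a rate, define
\[
\Gamma_u(z)=\int_0^\infty e^{-zt}\,\nu_t((-\infty,u))\,\dd t,\qquad
G_u(z,s)=\alpha\big(zI-A-s(C-uI)\big)^{-1}\one_B .
\]
As a function of $s$, $G_u$ is rational and strictly proper. Its poles are among the eigenvalues of
\[
N_u(z)=(C-uI)^{-1}(zI-A).
\]

Let $R$ be any strictly proper rational function without poles on the imaginary axis. We write $R_-$ for the sum of its principal parts at the poles with negative real part. By partial fractions, there is an integrable function $\rho$ such that, for imaginary $s$,
\begin{equation}\label{rho}
R(s)=\int_{\mathbb R}e^{sx}\rho(x)\,\dd x,\qquad
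R_-(s)=\int_{-\infty}^0e^{sx}\rho(x)\,\dd x .
\end{equation}

\begin{LEM}\label{transform}
For $z>0$, the function $R=G_u(z,\cdot)$ has no imaginary pole, and $\Gamma_u(z)=R_-(0)$.
\end{LEM}

\begin{proof}
For imaginary $s$, the matrix $zI-A-s(C-uI)$ is strictly diagonally dominant, and
\[
R(s)=\int_0^\infty e^{-zt}\,\EE\big[e^{s(X(t)-ut)};\ \varphi(t)\in B\big]\,\dd t .
\]
Thus $\rho$ is the density of the measure $\int_0^\infty e^{-zt}\,\PP[X(t)-ut\in\cdot\,,\ \varphi(t)\in B]\,\dd t$. The mass of this measure on $(-\infty,0)$ is $\Gamma_u(z)$.
\end{proof}

\section{Erlangization along rays}\label{S3}

Let $T=T_L$ be independent of the phase process, and Erlang with $L$ stages and mean $\theta$. We approximate $\nu_\theta$ by
\[
\nu_{\theta,L}=\EE\,\nu_{T}.
\]
For $B=\cS$, this amounts to approximating the law of $X(\theta)$ by that of $\theta X(T)/T$.

To compute it at a level $x$, put $u=x/\theta$ and consider the model with generator $A$ and rates $c_j-u$. Let $\Psi^{(n)}$ and $\hat\Psi^{(n)}$ be its matrices of probabilities of a first return to the initial level, from above and from below, when exactly $n$ stages have been completed. Each of the two sequences is obtained from one Riccati equation and $L-1$ linear equations, see \cite{rws} or \cite[Theorem 3.2]{dl}.

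\begin{Prop}
Assume that $u$ is not a rate, and let $h(k)$ and $\hat h(k)$, for $1\le k\le L$, solve
\[
h(k)=\one-\sum_{n=0}^{k-1}\Psi^{(n)}\hat h(k-n),\qquad
\hat h(k)=\one-\sum_{n=0}^{k-1}\hat\Psi^{(n)}h(k-n).
\]
Given $\varphi(0)=i$, the probability that $\theta X(T)/T\le x$ is $1-h_i(L)$ if $c_i>u$, and $\hat h_i(L)$ if $c_i<u$.
\end{Prop}

\begin{proof}
The level of the shifted model is $X(t)-ut$. By \cite[Theorem 4.1 and Proposition 4.2]{dl}, $h_i(L)$ and $\hat h_i(L)$ are the probabilities that this level is, respectively, positive and negative at time $T$. It is zero with probability zero, as $u$ is not a rate.
\end{proof}

The values at the remaining levels are limits from the right. No matrix exponential is needed, but the return matrices have to be recomputed for each $x$.

\begin{Rem}\label{horizontal}
\textbf{The usual scheme is not uniform.}
Assume that the rates are nonzero and $\varphi(0)=i$. Then $X(\theta)$ has an atom of mass at least $e^{A_{ii}\theta}$ at $c_i\theta$, while $X(T)$ has no atom. Hence $X(T)$ does not converge to $X(\theta)$ in total variation. The pointwise convergence stated in \cite[Lemma 3.3]{dl} also requires the atoms to be excluded, see Section \ref{S6}.

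Long horizons cause a second difficulty. Let $A$ be irreducible, with mean drift $d\ne0$, and let $\theta\to\infty$ with $L$ fixed. Then $X(\theta)/\theta$ tends to $d$, while $X(T)/\theta$ has a continuous limit law. The largest difference between the two distribution functions therefore has lower limit at least $1/2$.
\end{Rem}

\section{Regularity of the distribution in time}\label{S4}

We proceed in three steps. The Laplace transforms $\Gamma_u$ extend a little beyond the right half-plane, with a bound polynomial in $m$. The three lines theorem turns this bound into a logarithmic factor, and controls $\nu_t(E)$ when $E$ consists of polynomially many intervals. Finally, we show that polynomially many intervals are enough to measure total variation.

\subsection{Preliminaries}

For $0<\delta\le\pi/4$, let $\Sigma_\delta=\{z\ne0:|\arg z|<\pi/2+\delta\}$. An angle $\psi\in[-\delta,\delta]$ is \emph{admissible} for $z$ if
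\[
r=\re(e^{-\ii\psi}z)>0 .
\]
For $z\in\Sigma_\delta$, the admissible angles form a nonempty interval.

Let $K\ge1$. We say that $(\alpha,A)$ has \emph{property $P(\delta,K)$} if, for every $z\in\Sigma_\delta$, every admissible $\psi$ and every real diagonal matrix $D$, the matrix $M=zI-A-\ii e^{\ii\psi}D$ is nonsingular and
\[
|\alpha M^{-1}f|\le K/r\qquad\text{whenever }\max_i|f_i|\le1 .
\]
The rates play no part in this property.

\begin{LEM}\label{sector}
\begin{enumerate}[(a)]
\item Every pair $(\alpha,A)$ has property $P\big(\pi/(2m+2),\,m+1\big)$.
\item Let $A$ be irreducible, with stationary vector $p$, and put $\chi=(\sum_i\alpha_i^2/p_i)^{1/2}$. Assume that the flow $(p_iA_{ij})_{i\ne j}$ is a sum of flows around simple cycles of length at most $\ell$, where $2\le\ell\le m$. Then $P\big(\pi/(2\ell),\chi\big)$ holds.
\end{enumerate}
\end{LEM}

\begin{proof}
The identity minus the cyclic shift of order $k\ge2$ is a normal matrix with eigenvalues $1-e^{2\pi\ii j/k}$. Hence the sum $\sum_l\bar v_l(v_l-v_{l+1})$, taken around a cycle of length $k$, lies in the sector $|\arg|\le\pi/2-\pi/k$. Its real part is $\frac12\sum_l|v_l-v_{l+1}|^2$. For a positive vector $\mu$, we write $\langle w,v\rangle_\mu=\sum_i\mu_iw_i\bar v_i$ and $\|v\|_\mu^2=\langle v,v\rangle_\mu$.

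(a) Nonsingularity does not involve $\alpha$, and the bound is continuous in $\alpha$, so we may assume $\alpha>0$. Put $\delta=\pi/(2m+2)$ and $\mu=r\alpha(rI-A)^{-1}$, which is a positive probability vector. Add a state $0$ and define
\[
J_{ij}=\mu_iA_{ij}\quad(i\ne j),\qquad J_{i0}=r\mu_i,\qquad J_{0j}=r\alpha_j .
\]
Since $\mu(rI-A)=r\alpha$, the flow $J$ is balanced at every state. It is therefore a sum of flows around simple cycles of length at most $m+1$. With the convention $v_0=0$,
\[
Q:=\langle(rI-A)v,v\rangle_\mu=\sum_{i\ne j}J_{ij}\,\bar v_i(v_i-v_j).
\]
Thus $Q$ lies in the sector $|\arg|\le\pi/2-2\delta$, and
\[
\re Q=\tfrac12\sum_{i\ne j}J_{ij}|v_i-v_j|^2
\ge\tfrac r2\big(\|v\|_\mu^2+\|v\|_\alpha^2\big)\ge r\|v\|_\mu\|v\|_\alpha .
\]
The term in $D$ contributes nothing to the real part of $e^{-\ii\psi}\langle Mv,v\rangle_\mu$, and so
\[
\re\big(e^{-\ii\psi}\langle Mv,v\rangle_\mu\big)
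=\re(e^{-\ii\psi}Q)+r(1-\cos\psi)\|v\|_\mu^2
\ge r\sin\delta\,\|v\|_\mu\|v\|_\alpha .
\]
This shows that $M$ is nonsingular. If $Mv=f$, the left side is at most $\|v\|_\mu$. Hence $|\alpha v|\le\|v\|_\alpha\le1/(r\sin\delta)\le(m+1)/r$.

(b) Here $\langle-Av,v\rangle_p$ lies in the sector $|\arg|\le\pi/2-\pi/\ell$, so that
\[
\re\big(e^{-\ii\psi}\langle Mv,v\rangle_p\big)\ge r\|v\|_p^2 .
\]
Again $M$ is nonsingular, and $Mv=f$ implies $|\alpha v|\le\chi\|v\|_p\le\chi/r$.
\end{proof}

In (b), one may always take for $\ell$ the length of the longest simple cycle in the transition graph. For a reversible chain one may take $\ell=2$.

The next lemma is a case of a classical bound \cite{glover}. We include its short proof.

\begin{LEM}\label{hankel}
Let $R$ be a strictly proper rational function with at most $m$ poles, counted with multiplicity, none of them imaginary. Then $|R_-(0)|\le2m\sup_{y\in\mathbb R}|R(\ii y)|$.
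\end{LEM}

\begin{proof}
Take $\rho$ as in \eqref{rho}, and let $H$ be the operator on $L^2(0,\infty)$ with kernel $\rho(-x-y)$. Since $Hw(x)=(\rho*w)(-x)$, Plancherel's theorem gives $\|H\|\le\sup_y|R(\ii y)|$. On the negative half-line, $\rho$ is an exponential polynomial of order at most $m$. Hence $H$ has rank at most $m$, and its trace is $\int_0^\infty\rho(-2x)\,\dd x=R_-(0)/2$. The claim follows from $|\operatorname{tr}H|\le m\|H\|$.
\end{proof}

\begin{LEM}\label{threelines}
Let $g:(0,\infty)\to[0,1]$ be continuous, and let $K'\ge1$. Assume that the Laplace transform $\Gamma$ of $g$ extends holomorphically to $\Sigma_\delta$, with $|\Gamma(z)|\le K'/r$ for every admissible $\psi$. Then $g$ is smooth and, for $j\ge1$ and $t>0$,
\[
t^j|g^{(j)}(t)|=O_j\Big(\big(\delta^{-1}\log(4K'/\delta)\big)^j\Big).
\]
\end{LEM}

\begin{proof}
For $|\arg z|\le\pi/2+3\delta/4$, a suitable choice of $\psi$ gives
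\[
|\Gamma(z)|\le\frac{K'}{|z|\sin(\delta/4)} .
\]
By the inversion formula for sectorial transforms \cite[Theorem 2.6.1]{abhn}, $g$ extends holomorphically to $|\arg t|<3\delta/4$ as
\[
g(t)=\frac1{2\pi\ii}\int e^{zt}\,\Gamma(z)\,\dd z .
\]
The contour consists of the two rays $\arg z=\pm(\pi/2+3\delta/4)$, $|z|\ge1/|t|$, joined by a circular arc through $1/|t|$. If $|\arg t|\le\delta/2$, then $|e^{zt}|\le e^{-|zt|\sin(\delta/4)}$ on the rays. Hence $|g(t)|=O(K'/\delta^2)$ in that sector.

Put $\lambda=\delta^{-1}\log(4K'/\delta)$, so that $\lambda\ge1/\delta$. We apply the three lines theorem to $g(e^y)$, which is bounded by $1$ on the real axis. It gives $|g(t)|\le\exp(O(\lambda|\arg t|))$ for $|\arg t|\le\delta/2$. Therefore $g=O(1)$ on the disc with center $t>0$ and radius $t/(4\lambda)$, and Cauchy's estimates conclude the proof.
\end{proof}

\subsection{Unions of intervals}

\begin{Prop}\label{continuation}
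Assume $P(\delta,K)$. Each $\Gamma_u$ extends holomorphically to $\Sigma_\delta$, and the following hold for every $z\in\Sigma_\delta$ and every admissible $\psi$.
\begin{enumerate}[(a)]
\item $|\Gamma_u(z)|\le2mK/r$.
\item If $u_0<\dots<u_n$ are not rates, then $\sum_l|\Gamma_{u_{l+1}}(z)-\Gamma_{u_l}(z)|=O(m^44^mK/r)$.
\end{enumerate}
\end{Prop}

\begin{proof}
(a) On the line $\re(e^{-\ii\psi}s)=0$, the matrix $s(C-uI)$ has the form $\ii e^{\ii\psi}D$. So $N_u(z)$ has no eigenvalue on this line, and $|G_u(z,s)|\le K/r$ there. Call an eigenvalue $s$ \emph{left} if $\re(e^{-\ii\psi}s)<0$. As the admissible angles form an interval, this notion does not depend on $\psi$. Define
\[
\Gamma_u(z)=-\frac1{2\pi\ii}\oint G_u(z,s)\,\frac{\dd s}{s},
\]
where the contour surrounds the left eigenvalues within their open half-plane. This function is holomorphic in $z$. It is continuous in $u$ and in the rates as long as $u$ is not a rate. Its value is $R_-(0)$ for $R(s)=G_u(z,e^{\ii\psi}s)$. By Lemma \ref{transform} it extends the Laplace transform, and Lemma \ref{hankel} gives the bound.

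(b) Fix $z$. By continuity we may assume that the rates are distinct. Write $G_u(z,s)=b(u,s)/a(u,s)$, where
\[
a(u,s)=\det\big((z+us)I-A-sC\big).
\]
Both $a$ and $b$ are polynomials of degree at most $m$ in each variable. The plane curve $\det(wI-A-sC)=0$ has no repeated component, because its terms of highest degree form the product $\prod_j(w-c_js)$. It does not contain the point $(w,s)=(z,0)$. Hence the line $w=z+us$ meets it in $m$ distinct points, for all but finitely many $u$.

For such $u$, the eigenvalues $s_k$ of $N=N_u(z)$ are simple, and $\Gamma_u(z)$ is the sum, over the left ones, of $-b(u,s_k)/(s_k\,\partial_sa(u,s_k))$. These numbers are eigenvalues of the matrix
\[
Y(u)=-b(u,N)\big(N\,\partial_sa(u,N)\big)^{-1}.
\]
By Cramer's rule, the entries of $Y(u)$ are rational functions of $u$ with a common denominator $d(u)$. This denominator and the numerators have degree $O(m^3)$.

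Let $\tilde Y(u)$ be the derivation induced by $Y(u)$ on the exterior algebra of $\mathbb C^m$. It has order $2^m$, its entries are linear in those of $Y(u)$, and its eigenvalues are the sums of subsets of the eigenvalues of $Y(u)$. For real $u$, therefore, $2\re\Gamma_u(z)$ is an eigenvalue of the Kronecker sum $W(u)$ of $\tilde Y(u)$ and its complex conjugate. Now
\[
\det\big(|d(u)|^2(yI-W(u))\big)
\]
is a polynomial in $u$ of degree $O(m^34^m)$, and it vanishes identically for only finitely many $y$. So $u\mapsto\re\Gamma_u(z)$ takes almost every value $O(m^34^m)$ times.

This function is bounded by $2mK/r$, and it is continuous on each of the $m+1$ intervals delimited by the rates. The variation of a continuous function is the integral of the number of its preimages. The total variation on these intervals is thus $O(m^44^mK/r)$, and the passages across the rates add at most $4m^2K/r$. The imaginary part is treated in the same way, with $\ii Y$ in place of $Y$.
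\end{proof}

Let $E$ be elementary of order $n$. The Laplace transform of $t\mapsto\nu_t(E)$ is a sum of at most $n$ differences $\Gamma_b-\Gamma_a$, over disjoint intervals $[a,b)$. By Lemma \ref{threelines} and part (a), property $P(\delta,K)$ implies
\begin{equation}\label{fine}
t^j|\partial_t^j\nu_t(E)|=O_j\Big(\big(\delta^{-1}\log(mnK/\delta)\big)^j\Big).
\end{equation}
If we use part (b) instead, together with Lemma \ref{sector}(a), we obtain for every model and every $n$ the cruder bound
\begin{equation}\label{crude}
t^j|\partial_t^j\nu_t(E)|=O_j(m^{2j}).
\end{equation}
In particular, for all $\alpha$ and $B$,
\begin{equation}\label{lip}
\|\nu_t-\nu_{t'}\|=O\big(m^2|\log(t'/t)|\big).
\end{equation}

\subsection{Reduction to few intervals}

We now use the crude bounds to remove $n$ from \eqref{fine}. The rates may live on widely separated scales, and we first show that few scales matter.

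\begin{LEM}\label{scales}
Let $\mu$ be a measure on $(0,\infty)$, of mass at most $1$, whose Laplace transform is rational with at most $n$ poles, counted with multiplicity. For $0<\varepsilon\le1/2$, there are $O(n\log(n/\varepsilon))$ intervals $[2^k,2^{k+1})$, $k\in\mathbb Z$, outside which $\mu$ has mass $O(\varepsilon)$.
\end{LEM}

\begin{proof}
Assume $\mu\ne0$. The transform $R(s)$ has at most $2n$ zeros and poles, and $0<R(s)\le1$ for $s>0$. Put $D=\log(8n^2/\varepsilon)$. From the axis of $\log s$, remove the points within distance $D$ of $\log|\zeta|$, for each nonzero zero or pole $\zeta$. At most $2n+1$ intervals remain. On each of them, the factorization of $R$ gives
\[
R(s)=\beta s^{d}\big(1+O(ne^{-D})\big),
\]
for some $\beta>0$ and some integer $d$.

If $d=0$, then $R$ varies by $O(ne^{-D})$ on the interval. If $d\ne0$, the bound $R\le1$ forces $R=O(e^{-D})$ at distance at least $D$ from the ends. So, after shortening each interval by $D$ at its finite ends, we obtain ranges $s_1\le s\le s_2$, possibly with $s_1=0$ or $s_2=\infty$, on which $R$ varies by $O(\varepsilon/n)$. For each range,
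\[
(e^{-1/2}-e^{-2})\,\mu\big([2/s_2,\,1/(2s_1)]\big)\le R(s_1)-R(s_2)=O(\varepsilon/n).
\]
The complement in $(0,\infty)$ of the intervals $[2/s_2,1/(2s_1)]$ is covered by $O(nD)$ dyadic intervals.
\end{proof}

\begin{LEM}\label{histogram}
For every model, every $t>0$ and $0<\varepsilon\le1/2$, the measure $\nu_t$ is within distance $O(\varepsilon)$ of a measure made of atoms at the rates and of a step density with $(m/\varepsilon)^{O(1)}$ steps.
\end{LEM}

\begin{proof}
By rescaling $A$, assume $t=2$. Let $\lambda_{a,b}$ be the joint law of the two successive averages $X(a)/a$ and $(X(a+b)-X(a))/b$, restricted to the event $\varphi(a+b)\in B$. By the Markov property, $\lambda_{a,b}=\sum_j\sigma_a^j\otimes\tau_b^j$, where
\begin{align*}
\sigma_a^j&=\PP[X(a)/a\in\cdot\,,\ \varphi(a)=j],\\
\tau_b^j&=\PP[X(b)/b\in\cdot\,,\ \varphi(b)\in B\mid\varphi(0)=j].
\end{align*}
Put $\eta=\varepsilon/m^3$ and $\lambda=\lambda_{1,1}$. Applying \eqref{lip} to each factor, we find
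\begin{equation}\label{close}
\|\lambda_{a,b}-\lambda\|=O(\varepsilon)\qquad\text{for }a,b\in[1-\eta,1+\eta].
\end{equation}

\noindent\textbf{Step 1: smoothing.}
For every $y\in[-\eta,\eta]$, the measure $\nu_2$ is the image of $\lambda_{1+y,1-y}$ under the map
\[
(v,w)\mapsto\frac{v+w}2+y\,\frac{v-w}2 .
\]
Use \eqref{close} and average over $y$. It follows that $\nu_2$ is within $O(\varepsilon)$ of $\int U_{v,w}\,\lambda(\dd v,\dd w)$, where $U_{v,w}$ is the uniform law with center $(v+w)/2$ and length $\eta|v-w|$. Since $\sigma_1^j$ and $\tau_1^j$ have atoms only at the rates, the diagonal $v=w$ contributes only atoms at the rates. Off the diagonal, we say that $(v,w)$ has \emph{scale} $k$ if $2^k\le|v-w|<2^{k+1}$.

\smallskip
\noindent\textbf{Step 2: few scales.}
Let $\mu$ be the image of $e^{-a}\dd a\,\lambda_{a,a}(\dd v,\dd w)$, for $a>0$, under the map $(a,v,w)\mapsto a(v-w)$. Its mass is at most $1$. For imaginary $s$,
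\[
\int e^{sx}\mu(\dd x)
=\sum_j(\alpha\otimes e_j^{\mathsf T})\big(I-(A+sC)\oplus(A-sC)\big)^{-1}(e_j\otimes\one_B),
\]
where $e_j$ is the $j$-th unit vector and $\oplus$ is the Kronecker sum. This rational function is bounded on the imaginary axis and has at most $m^2$ poles. By partial fractions, $\mu$ consists of a possible atom at $0$ and of an exponential polynomial density on each half-line. Once the atom is removed, the image of $\mu$ under $x\mapsto|x|$ satisfies Lemma \ref{scales} with $n=m^2$. We apply that lemma with accuracy $\varepsilon\eta$.

For $a\in[1,1+\eta]$, the dyadic scales of $a|v-w|$ and $|v-w|$ differ by at most one. Moreover, the uniform density on $[1,1+\eta]$ is $O(e^{-a}/\eta)$. Using \eqref{close} again, we obtain a nonempty set $\mathcal K$ of $(m/\varepsilon)^{O(1)}$ integers such that the pairs with scale outside $\mathcal K$ have $\lambda$-mass $O(\varepsilon)$. We discard these pairs.

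\smallskip
\noindent\textbf{Step 3: few locations.}
Fix $k\in\mathcal K$ and cut the line into cells of length $2^{k+1}$. Call a cell \emph{heavy} if its $\tau_1^j$-mass is at least $\varepsilon/|\mathcal K|$ for some $j$. There are at most $m|\mathcal K|/\varepsilon$ heavy cells. Given $v$, a pair $(v,w)$ of scale $k$ has $w$ in one of three cells. Since the masses of the $\sigma_1^j$ add up to $1$, the pairs of scale $k$ with $w$ outside the heavy cells have $\lambda$-mass at most $3\varepsilon/|\mathcal K|$. We discard them too, for every $k\in\mathcal K$.

For a remaining pair of scale $k$, the support of $U_{v,w}$ has length at least $\eta2^k$, and it lies within a heavy cell and its two neighbors. Divide all such cells into $O(1/(\varepsilon\eta))$ pieces of length at most $\varepsilon\eta2^k$. Averaging the density of $U_{v,w}$ over these pieces changes $U_{v,w}$ by $O(\varepsilon)$. We then integrate with respect to $\lambda$ and sum over $k\in\mathcal K$. The result is a step density with $(m/\varepsilon)^{O(1)}$ steps.
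\end{proof}

\begin{Thm}\label{derivatives}
Assume $P(\delta,K)$ and put $\Lambda_0=\delta^{-1}\log(mK/\delta)$. For every $j\ge1$, every $t>0$ and every elementary set $E$, of any order,
\[
t^j|\partial_t^j\nu_t(E)|=O_j(\Lambda_0^j).
\]
\end{Thm}

\begin{proof}
Note that $\Lambda_0\ge1$. We may assume $t=1$. Put $h=m^{-2(j+1)}$ and
\[
\Delta=h^{-j}\sum_{l=0}^j(-1)^{j-l}\binom jl\nu_{1+lh}.
\]
By the mean value theorem, $\Delta(E)$ is the value of $\partial_t^j\nu_t(E)$ at some point of $[1,1+jh]$. By \eqref{crude} at order $j+1$, it differs by $O_j(1)$ from the value at $t=1$. It is thus enough to prove that $\|\Delta\|=O_j(\Lambda_0^j)$.

Apply Lemma \ref{histogram}, with $\varepsilon=h^j$, to each $\nu_{1+lh}$. It shows that $\Delta$ is within $O_j(1)$ of a signed measure $\tilde\Delta$, made of atoms at the rates and of a step density with $m^{O_j(1)}$ steps. The norm of $\tilde\Delta$ is approached on elementary sets of order $n=m^{O_j(1)}$: take the steps on which the density has a given sign, and add or remove a small neighborhood of each rate according to the sign of its atom. Consequently,
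\[
\|\Delta\|\le O_j(1)+\sup\{|\Delta(E')|:E'\text{ elementary of order }n\}.
\]
By the mean value theorem and \eqref{fine}, the supremum is $O_j(\Lambda_0^j)$.
\end{proof}

\section{Error bounds}\label{S5}

\subsection{Upper bounds}

For $k\ge1$, the Richardson weights $w_l=(-1)^{k-l}l^k/(l!\,(k-l)!)$, $1\le l\le k$, satisfy
\begin{equation}\label{weights}
\sum_lw_l=1,\qquad\sum_lw_l\,l^{-d}=0\quad(1\le d\le k-1).
\end{equation}

\begin{Thm}\label{upper}
For an arbitrary model, let $\Lambda=m\log m$. Under the assumptions of Lemma \ref{sector}(b), one may take $\Lambda=\ell\log(m\chi)$ instead. The following hold for all $\theta>0$ and $B\subset\cS$.
\begin{enumerate}[(a)]
\item For every positive random variable $S$ with mean $\theta$,
\[
\|\EE\,\nu_S-\nu_\theta\|=O\big(\Lambda^2\operatorname{Var}(S)/\theta^2\big).
\]
In particular, $\|\nu_{\theta,L}-\nu_\theta\|=O(\Lambda^2/L)$.
\item For every $k\ge1$ and $L\ge1$,
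\[
\Big\|\sum_{l=1}^kw_l\,\nu_{\theta,lL}-\nu_\theta\Big\|=O_k\big((\Lambda^2/L)^k\big).
\]
\end{enumerate}
\end{Thm}

\begin{proof}
Let $E$ be elementary, $g(t)=\nu_t(E)$ and $a_j=\theta^jg^{(j)}(\theta)/j!$. We have $\Lambda\ge1$. Lemma \ref{sector} and Theorem \ref{derivatives} give $t^j|g^{(j)}(t)|=O_j(\Lambda^j)$. We claim that, for all $t>0$,
\begin{equation}\label{taylor}
g(t)=\sum_{j=0}^{2k-1}a_j(t/\theta-1)^j+O_k\big(\Lambda^{2k}(t/\theta-1)^{2k}\big).
\end{equation}
For $|t/\theta-1|\le1/2$, this is Taylor's formula. Otherwise, $g(t)$ and each term of the sum are separately absorbed by the error term. Taking $k=1$ and averaging over $t=S$ proves (a).

For (b), recall that $\EE(T_L/\theta)^j=\prod_{n<j}(1+n/L)$. For $j\ge1$, the central moment $\EE(T_L/\theta-1)^j$ is thus a polynomial in $1/L$ without constant term. Also $\EE(T_L/\theta-1)^{2k}=O_k(L^{-k})$, because $T_L/\theta$ is the mean of $L$ independent unit exponential variables.

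Average \eqref{taylor} over $t=T_{lL}$ and combine the results with the weights $w_l$. By \eqref{weights}, the powers $L^{-1},\dots,L^{-(k-1)}$ cancel in the sum over $j$. What remains is $g(\theta)+O_k(\Lambda^{2k}L^{-k})$.
\end{proof}

With $B=\cS$, part (a) is the upper bound in \eqref{main}. For an irreducible reversible chain started in equilibrium, we have $\ell=2$ and $\chi=1$, and the error is $O(\log^2m/L)$.

\begin{Rem}
\textbf{Other horizons and limits of fluid models.}
Part (a) uses only the mean and the variance of the horizon, so it also covers matrix-exponential horizons such as those of \cite{bp}.

Total variation is lower semicontinuous under weak convergence. The upper bound in \eqref{main} therefore holds for any process whose law at each fixed time is the limit of the laws of one sequence of $m$-phase fluid models. This includes the Markov modulated Brownian motions with $n$ phases that Latouche and Nguyen \cite{ln} obtain as limits of fluid models with $m=2n$.
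\end{Rem}

\subsection{Lower bound}

At level $0$ the two Erlang schemes coincide, so the next theorem applies to both.

\begin{Thm}\label{lower}
There is an absolute constant $\kappa_1>0$ such that, for all $m\ge2$ and $L\ge1$, some model with $m$ phases and some $\theta>0$ satisfy
\[
\big|\PP[X(T_L)>0]-\PP[X(\theta)>0]\big|\ge\kappa_1\min(1,m^2/L).
\]
\end{Thm}

\begin{proof}
Write $g(t)=\PP[X(t)>0]$. We first construct a model and times $t_1<t_2$ such that
\begin{equation}\label{jump}
|g(t_2)-g(t_1)|\ge1/2,\qquad d:=\log(t_2/t_1)=O(1/m).
\end{equation}
We may use fewer than $m$ phases, and add unreachable ones. For $m<400$, the two-phase model of Section \ref{S6}, in which $g(t)=e^{-qt}$, is sufficient.

For $m\ge400$, let $k=\lfloor m/4\rfloor$. The chain starts in phase $1$ and moves around a cycle of $4k$ phases, leaving each of them at rate $k$. The fluid rate is $-1$ in phases $k+1,\dots,3k$, and $+1$ in the others. Let $S_l$ be the time of jump number $lk$. It has mean $l$ and variance $l/k$. For odd $l$, the level $X(S_l)$ has mean $(-1)^{(l-1)/2}$ and variance $l/k$. Since $|X(l)-X(S_l)|\le|S_l-l|$, Chebyshev's inequality shows that $X(l)$ has the sign $(-1)^{(l-1)/2}$ with probability at least $1-8l/k$. Take the largest odd $l$ with $l+2\le k/32$. Then \eqref{jump} holds with $t_1=l$ and $t_2=l+2$.

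Now let $V$ be Erlang with $L$ stages and mean $1$, and define
\[
\mathcal Tg(t)=\EE\,g(tV),\qquad \epsilon=\sup_{t>0}|\mathcal Tg(t)-g(t)| .
\]
As $\mathcal T$ is a contraction in the supremum norm, $|\mathcal T^ng-g|\le n\epsilon$ for every $n$.

The numbers $\mathcal T^ng(t_1)$ and $\mathcal T^ng(t_2)$ are expectations of $g(t_1V_1\cdots V_n)$, where the $V_i$ are independent Erlang variables with $L$ stages. Their means are $1$ in the first case and $e^{d/n}$ in the second. The relative entropy of the first joint law with respect to the second is
\[
nL\big(d/n+e^{-d/n}-1\big)\le\frac{Ld^2}{2n}.
\]
For $n=\lceil4Ld^2\rceil$, Pinsker's inequality gives $|\mathcal T^ng(t_2)-\mathcal T^ng(t_1)|\le1/4$. Comparing with \eqref{jump}, we find $2n\epsilon\ge1/4$. Hence $\epsilon\ge1/(8\lceil4Ld^2\rceil)$, and the theorem follows since $d=O(1/m)$.
\end{proof}

\section{Illustration}\label{S6}

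We end with a model in which everything is explicit. The process starts in phase $1$, with $c_1=1$, and moves at rate $2q$ to the absorbing phase $2$, with $c_2=-1$. If $\xi$ is the time of the jump, then $X(t)=2\min(\xi,t)-t$. For $-\theta\le x<\theta$ and $y=q(\theta+x)$,
\[
\PP[X(\theta)>x]=e^{-y},\qquad
\PP[\theta X(T)/T>x]=(1+y/L)^{-L}.
\]
Both probabilities equal $1$ for $x<-\theta$ and $0$ for $x\ge\theta$. The approximation has the correct support, and its atom is at the correct place. The largest difference between the two distribution functions, over all $q$, $\theta$ and $x$, is
\[
\sup_{y\ge0}\big((1+y/L)^{-L}-e^{-y}\big)\sim\frac{2e^{-2}}{L}
\qquad\text{as }L\to\infty .
\]
For the usual scheme, on the other hand,
\[
\PP[X(T)>\theta]\ge\EE[e^{-2qT};\,T>\theta]\longrightarrow\tfrac12e^{-2q\theta},
\]
although $\PP[X(\theta)>\theta]=0$.

\begin{Rem}
\textbf{Limitations.}
We have not evaluated the absolute constants, and we do not know whether the factor $\log^2m$ in \eqref{main} can be removed. Our results concern the level without boundary. The reflected queue and the running extrema, which are also treated in \cite{dl}, are not covered: subtracting $ut$ from them does not produce another quantity of the same kind.
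\end{Rem}

\end{document}
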